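\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newcommand{\safe}[1]{r_{#1}^{\mathrm{safe}}}
\newcommand{\renc}{r_g^{\mathrm{encap}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Memory--Time Trade-off in Encapsulating an Evasive Target with Minimalist Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the time that minimalist robots need to reach an evasive target depends on their memory. The robots have short-range sensors and move in a square of side $2L$. A single target, slower by a factor $\lambda<1$, observes their positions, headings and internal states. For any fixed number of robots that have $M$ internal states and do not react to one another, we prove that the optimal expected time for one of them to reach the target is
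\[
\exp\Big((1+o(1))\frac{(\log L)^2}{2M\log(1/\lambda)}\Big)
\]
whenever $M=o(\log L/(\log\log L)^2)$. For such robots, $(1+o(1))\log_2\log L$ bits of memory are necessary and sufficient for polynomial time. We then show that interaction removes this cost. Any fixed number $n\ge2$ of memoryless robots, each with one scalar sensor, can encapsulate the target without collisions in expected time polynomial in $L$. They do so by storing a counter in the spacing of a moving formation. The upper bounds assume noiseless synchronous robots, suitable sensing ranges, steps that are small compared with the geometric clearances, and a target that respects the safety distance and keeps a large constant margin from the walls.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{inimalist} robots have no memory, no radio and no means of localization. They perceive their surroundings through a few short-range scalar sensors. Sinhmar and Kress-Gazit~\cite{SK} gave a control law with which a swarm of such robots, each with at least three sensors, eventually surrounds a moving target, under bounds on the target's speed. Their guarantees do not say how long this takes. They name time bounds, and the trade-off obtained by adding memory, as the next questions.

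In this paper, we address both questions for one slower target that watches the robots and evades them. The difficulty lies in the search. A robot senses nothing until it is almost on the target, while the target sees it coming and steps aside. A straight run shrinks the distance by at best the speed ratio $\lambda$. A successful approach therefore consists of about $\log L/\log(1/\lambda)$ runs of geometrically decreasing length. Guessing all their directions costs only a factor polynomial in $L$. But each run must also end at the right time, which is hard for a robot that does not remember which run it is on. We find the cost of this timing, and we show that two robots can avoid it by using each other as memory.

\medskip\noindent\textbf{Related Work:}
Our sensing and motion model comes from~\cite{SK} and its predecessor for static targets~\cite{SK0}. Finite capture times are available for pursuers that observe the evader and start around it~\cite{Patra}. In the hunter and rabbit game~\cite{Adler}, neither player sees the other and memory is not restricted. A blind pursuer can replace observations by random guesses and repeat until all guesses are right~\cite{Isler,Schmidt}. Both of our upper bounds use this idea.

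Memory bounds are known for finding a \emph{static} target~\cite{FK,Lenzen}. Lenzen et al.~\cite{Lenzen} find a $\log\log$ threshold for a measure that charges both for memory and for small transition probabilities. If small probabilities are free, three bits suffice in their model. Our lower bound allows arbitrary probabilities and turning angles. Guinard and Korman~\cite{GK} bound the cover time of a random walk in terms of its number of step lengths. In their work too, logarithmically many scales are needed for the best performance, but the times involved are polynomial.

Storing data in the positions of oblivious robots is an idea of Di Luna et al.~\cite{Meeting,Turing}. Their TuringMobile uses three asynchronous robots that see the exact positions of their neighbors. Our formation is synchronous, but each robot receives only a sum of signal strengths, and the swarm must rebuild the formation while an adversary interferes. Our evader is built from nested strategies at separated scales, a method also used for fast robbers on grids~\cite{Balister}.

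\medskip\noindent\textbf{Contributions:}
For one target with speed ratio $\lambda<1$, a square arena and a fixed number of robots, this paper provides: (i) a lower bound on the search time of every $M$-state controller that ignores the other robots, against a target that sees internal states (Theorem~\ref{thm:lower}); (ii) a controller that matches this bound, including the constant in the exponent, when one robot must reach the target and $M=o(\log L/(\log\log L)^2)$ (Theorem~\ref{thm:solo} and Corollary~\ref{cor:law}); and (iii) a collision-free memoryless control law with one sensor per robot that achieves encapsulation in polynomial expected time with two or more robots (Theorem~\ref{thm:swarm}). Items (ii) and (iii) assume noiseless synchronous robots and the geometric conditions of Section~\ref{sec:problem}. These conditions differ from those of~\cite{SK}, which also treats several targets and faster random targets.

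\section{Definitions}
\noindent\textbf{Environment:}
The arena is $E=[-L,L]^2$, and we identify the plane with $\mathbb C$. Time is discrete and the robots act synchronously. The unit of length is the maximum step of a robot. The \emph{clearance} of a point is its distance from the walls. We write $\Lambda=\log L$, with natural logarithms. All parameters other than $L$ and $M$ are fixed, and $L$ is sufficiently large. The constants $c$, $C$ and those in $O(\cdot)$ may depend on the fixed parameters.

\medskip\noindent\textbf{Robot:}
There are $n$ robots. Each is a disk of radius $r$ with center $x$ and heading $h$, where $|h|=1$. The action $(\theta,d)$, with $0\le d\le1$, first replaces $h$ by $he^{\ii\theta}$ and then $x$ by $x+dh$. Our control laws use one sensor, located at $x+rh$. The lower bound allows any number of sensors on the disk.

\medskip\noindent\textbf{Signal Sources:}
A sensor returns three numbers $(z_g,z_r,z_e)$. The first is $B_g$ evaluated at the distance to the target. The second is the sum of $B_r$ over the distances to the other robots. The third is the integral of $B_e$ over the walls. The ranges of these signals are $\beta_g,\beta_r,\beta_e$. The center of a robot must stay at distance at least $\safe g$, $\safe r$ and $\safe e$ from the target, the other robots and the walls, respectively.

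\medskip\noindent\textbf{Controllers:}
An \emph{$M$-state controller} maps a state in $\{1,\dots,M\}$ and the current readings to a probability distribution on pairs (next state, action). It may depend on $L$ and on the fixed parameters. All robots run it with independent randomness. It is \emph{memoryless} if $M=1$, and \emph{solitary} if it ignores $z_r$. Solitary robots cannot avoid each other, so we allow them to overlap. For $n=1$ every controller is solitary.

\section{Problem Formulation}\label{sec:problem}
\noindent\textbf{Target Motion Model:}
Fix $0<\lambda<1$ and put $\kappa=\log(1/\lambda)$. After each step of the robots, the target $y$ either stays or moves by at most $\lambda$. A move must end at distance at least $\safe g$ from every robot, at a point of clearance at least $W$. The target knows the controller and the whole past, including internal states. It does not know future random choices.

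\medskip\noindent\textbf{Target Encapsulation:}
The target is encapsulated when at least $n_g\le n$ robots lie in the ring $\safe g\le|x-y|\le\renc$. Let $T$ be the first time at which this happens.

\medskip\noindent\textbf{Problem statement:}
The \emph{time} of a controller is the supremum of $\E T$ over target strategies and initial configurations. We ask how small it can be. Put
\begin{gather*}
R_r=\sqrt{\beta_r^2-r^2},\qquad R_g=\sqrt{(\safe g)^2+r^2},\\
\Delta=\lceil60/(1-\lambda)\rceil .
\end{gather*}
The following assumptions are in force throughout.

\begin{assum}
Each of $B_g,B_r,B_e$ is known and continuous. It decreases strictly up to its range and is zero from there on.
\end{assum}
\begin{assum}
We have $r\ge4$, $\safe r\ge2r$, $\safe g\ge r$ and $\safe e\ge r$. The ranges satisfy $R_r>\safe r$, $\beta_g>R_g+1$ and $\beta_e>\safe e+1$.
\end{assum}
\begin{assum}\label{as:ring}
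The ring has room for the robots: $\renc\ge R_g+r+7\Delta$ and, if $n_g\ge2$,
\[
2(\renc-3\Delta)\sin(\pi/n_g)\ge\beta_r+r+3\Delta .
\]
\end{assum}
\begin{assum}
The margin $W$ is a constant, sufficiently large in terms of the other fixed parameters. Initially the target has clearance at least $W$, and each robot is at least $R_r$ from the other robots, $\safe g$ from the target and $\beta_e$ from the walls.
\end{assum}

\section{Approach}
Section~\ref{sec:filter} gives a safety filter, and Section~\ref{sec:solo} gives the $M$-state controller. Sections~\ref{sec:formation} and~\ref{sec:law} give the memoryless swarm controller.

\subsection{Collision Avoidance}\label{sec:filter}
Let $0\le\delta<1$ be such that $R_\delta:=\sqrt{(\beta_r-2\delta)^2-r^2}\ge\safe r$. The \emph{filter} accepts every action with $d=0$. It accepts an action with $d>0$ if
\[
|\theta|\le\delta/r,\quad z_r\le B_r(\beta_r-\delta),\quad z_g\le B_g(R_g+\delta),
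\]
and $z_e=0$. A rejected action is replaced by $(0,0)$. Call a configuration \emph{safe} if every robot is at least $R_\delta$ from the other robots, $\safe g$ from the target and $\beta_e-\delta$ from the walls.

\begin{lemma}\label{lem:safe}
Under the filter, a safe configuration stays safe.
\end{lemma}
\begin{proof}
Suppose robot $i$ moves, with new heading $h_i$. The point $x_i+rh_i$ is within $\delta$ of its sensor. It is therefore at least $\beta_r-2\delta$ from every other robot, $R_g$ from the target and $\beta_e-\delta$ from the walls. The new center lies between $x_i$ and this point, so the wall condition holds by convexity.

For two robots let $w=x_j-x_i$. If $i$ moves, then $2r\langle w,h_i\rangle\le|w|^2-R_\delta^2$, and symmetrically for $j$. This gives a barrier inequality of the kind used in~\cite{Ames}:
\[
|w+d_jh_j-d_ih_i|^2-R_\delta^2\ge(|w|^2-R_\delta^2)\Big(1-\frac{d_i+d_j}r\Big)\ge0 .
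\]
The same computation, with $d_j=0$ and $\safe g$ in place of $R_\delta$, applies to the target. The target's own moves preserve safety by definition.
\end{proof}

\subsection{Search with $M$ States}\label{sec:solo}
In state $k$, the robot \emph{tumbles} with probability $q_k=L^{-k/M}$. Otherwise it proposes $(0,1)$ and keeps its state. In a tumble it turns in place by a uniform angle and passes to state $k-j$ modulo $M$, where $j\ge0$ has probability $2^{-j-1}$. The filter is used with $\delta=0$ and without the test on $z_r$.

\subsection{A Formation that Stores a Number}\label{sec:formation}
Let $n\ge2$ and $\delta>0$. Choose $\sigma_0$ slightly below $R_r$, so that
\[
0<2B_r\big((\sigma_0^2+r^2)^{1/2}\big)<B_r(\beta_r-\delta).
\]
Choose a small angle $\psi>0$ and put $\omega=\sin\psi+\ii\cos\psi$. Choose $0=a_1<\dots<a_n$ with consecutive differences close to $1$. The robots are in \emph{formation with spacing $\sigma$} if they have a common heading $h$ and $x_j=x_1+a_j\sigma\omega h$. They then stand almost abreast. For $\sigma\ge\sigma_0$ or $\sigma$ near $\sigma_0$, only adjacent robots can be in range, so robot $j$ reads
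\[
Z_j(\sigma)=\sum_{k=j\pm1}B_r\big(|(a_k-a_j)\sigma\omega-r|\big),
\]
where terms with $k\notin\{1,\dots,n\}$ are omitted. Each distance here increases with $\sigma$ at a rate bounded below. Near $\sigma_0$, every term is positive, $Z_j$ is strictly decreasing, and $Z_j<B_r(\beta_r-\delta)$.

We choose $a_2,a_3,\dots$ in turn so that the numbers $Z_j(\sigma_0)$ are distinct. This is possible because each new reading is strictly monotone in the new difference, and because $\sin\psi>0$ gives $Z_n<Z_{n-1}$. For $\sigma$ near $\sigma_0$, a robot's reading now reveals both its index and $\sigma$.

The formation can change its spacing from $\sigma$ to a nearby $\sigma'$ in one step. Let $v=(1+\lambda)/2$, and define $\psi'\in(0,\pi/2)$ by $\sigma\cos\psi'=\sigma'\cos\psi$. Robot $j$ takes the action
\begin{equation}\label{eq:move}
\theta=\pm\psi'-\psi,\qquad d_j=v+a_j(\sigma'\sin\psi\mp\sigma\sin\psi').
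\end{equation}
Relative to the new heading, the old offset $\sigma\omega$ equals $\pm\sigma\sin\psi'+\ii\sigma'\cos\psi$. The differences between the $d_j$ turn it into $\sigma'\omega$, as required.

The upper sign gives a \emph{straight move}, for which $\theta$ and $d_j-v$ are $O(|\sigma'-\sigma|)$. The lower sign with $\sigma'=\sigma$ gives a \emph{turn} by $-2\psi$. For small $\psi$ and small $|\sigma'-\sigma|$, both satisfy $|\theta|<\delta/r$ and $0<d_j<1$. Robot $1$ always advances by exactly $v$.

\subsection{Local Control Law}\label{sec:law}
The formation runs a small program. Put $\mu=\lambda/v<1$ and $\varepsilon_0=(1-\mu)/40$, and require $\psi\le\varepsilon_0$. The program has a \emph{round} $i\ge0$ for each $i$ with
\[
D_i:=3L\big((1+\mu)/2\big)^i\ge1 .
\]
Put $b_i=\lceil\varepsilon_0D_i\rceil$. The program states are the pairs $(i,t)$ with $0\le t\le\lceil4/\varepsilon_0\rceil b_i$. Their \emph{options} are as follows.
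\begin{itemize}
\item From $(i,0)$: turn and remain in $(i,0)$, or move straight to $(i,mb_i)$ for some $1\le m\le\lceil4/\varepsilon_0\rceil$.
\item From $(i,t)$ with $t\ge2$: move straight to $(i,t-1)$.
\item From $(i,1)$: move straight to $(i+1,0)$, with rounds counted cyclically.
\end{itemize}
There are $O(L)$ program states. Number them, and represent state $k$ by the spacing $\sigma_k=\sigma_0+kL^{-5}$. Let $I_{j,k}$ be the image under $Z_j$ of the open interval of length $L^{-5}$ centered at $\sigma_k$. The sets $I_{j,k}$ are disjoint and do not contain $0$.

\medskip\noindent\textbf{Algorithm 1.} At each step, a robot does the following.
\begin{enumerate}
\item With probability $1/L$ it proposes a random action. This is, with equal probabilities, a uniform turn in place or a uniform point of $[-\delta/r,\delta/r]\times[0,1]$.
\item Otherwise, if $z_r\in I_{j,k}$, it picks a uniform option of program state $k$ and proposes the action~\eqref{eq:move} of robot $j$.
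\item Otherwise it proposes $(0,1)$.
\item It passes the proposal through the filter.
\end{enumerate}

\section{Convergence Guarantees}
In both proofs, we show that from any safe configuration an attempt of $O(L)$ steps succeeds with probability at least some $p$, whatever the target does. Repeating the attempt gives $\E T=O(L/p)$.

\subsection{Robots with $M$ States}
\begin{theorem}\label{thm:solo}
Let $n_g=1$ and $1\le M\le\Lambda$. The solitary controller of Section~\ref{sec:solo} maintains the safety distances from the target and the walls. Its time is at most
\[
\exp\Big(\frac{\Lambda^2}{2\kappa M}+O\big(\Lambda\log(2\Lambda/M)\big)\Big).
\]
\end{theorem}
\begin{proof}
Safety follows as in Lemma~\ref{lem:safe}. Follow one robot. Put $\varepsilon=(1-\lambda)M/(100\Lambda)$ and $\lambda'=\lambda+10\varepsilon$. For this proof, define
\[
D_0=3L,\quad \zeta_i=1+\varepsilon D_i,\quad D_{i+1}=\lambda D_i+10\zeta_i .
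\]
While $D_i>\Delta$, we have $3L\lambda'^i\le D_i\le6L\lambda'^i$. Hence $D_i\le\Delta$ after $O(\Lambda)$ indices. Let $k_i$ be the least $k$ with $L^{k/M}\ge L\lambda'^i$.

Leg $i$ starts with a tumble, when the target is within $D_i$. Choose a goal of clearance at least $W+2\zeta_i$ within $3\zeta_i$ of the target. The leg \emph{succeeds} if three things happen: the new state is $k_i$; the new heading is within $\zeta_i/(2D_i)$ of the direction of the goal; and the number of steps before the next tumble is within $\zeta_i$ of the distance to the goal.

A successful leg ends within $2\zeta_i$ of the goal. By convexity the wall test never rejects a step. The target test rejects a step only if the robot is already in the ring. The leg lasts at most $D_i+5\zeta_i$ steps, so it ends within $D_{i+1}$ of the target. If all legs succeed, the robot reaches the ring in $O(L)$ steps.

The first tumble has probability at least $1/L$. The $k_i$ are nonincreasing, so all state choices together have probability $2^{-O(\Lambda)}$. Each heading is right with probability at least $c\varepsilon$. Since $D_iq_{k_i}\le6$ and $q_{k_i}\le1/e$, each run length is right with probability at least $c\varepsilon D_iq_{k_i}$.

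Put $\kappa'=\log(1/\lambda')$. For a fixed value of $k_i$, the numbers $-\log(L\lambda'^iq_{k_i})$ form an arithmetic progression in $[0,\Lambda/M]$ with difference $\kappa'$. Their sum is at most $(\Lambda/M)^2/(2\kappa')+O(\Lambda/M)$. Summing over the $M$ states gives
\[
\log(1/p)\le\frac{\Lambda^2}{2\kappa'M}+O\big(\Lambda\log(1/\varepsilon)\big).
\]
Finally, $1/\kappa'=1/\kappa+O(M/\Lambda)$.
\end{proof}

\subsection{A Memoryless Swarm}
\begin{theorem}\label{thm:swarm}
Let $n\ge2$. With suitable constants, Algorithm~1 maintains all safety distances and has time at most $L^C$.
\end{theorem}

Safety is Lemma~\ref{lem:safe}. For the time bound we construct a \emph{plan}, which is a rule that sees the past and prescribes nominal actions for all robots. A prescribed action is one of three kinds:
\begin{itemize}
\item \emph{free}: the action $(0,1)$, with no other robot in range;
\item \emph{coded}: the robots are in formation with a spacing $\sigma_k$, and all take the same option of state $k$;
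\item \emph{forced}: any other action.
\end{itemize}
Nominal moves must pass the filter, and free actions must be out of range, with margins independent of $L$.

\begin{lemma}\label{lem:plan}
Suppose a plan always has $O(L)$ steps, $O(1)$ forced actions, and $O(\Lambda)$ coded steps at states with several options. Then, with probability at least $L^{-C}$, the swarm follows it with errors $O(L^{-8})$.
\end{lemma}
\begin{proof}
Line 1 of Algorithm~1 produces a given forced action to within $L^{-9}$ with probability at least $cL^{-19}$. Suppose this happens for every forced action, and that the other actions are executed exactly. Then heading errors stay $O(L^{-9})$ and position errors stay $O(L^{-8})$, so the filter accepts every action.

In a coded step, each distance from a sensor to a neighbor lies between its nominal values for the spacings $\sigma_k\pm L^{-5}/3$. Hence robot $j$ reads a value in $I_{j,k}$. Line 1 is avoided in all unforced actions with probability $(1-1/L)^{O(L)}\ge c$. At a state with several options, all robots pick the prescribed one with probability at least $c$.
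\end{proof}

Call a list $(p_1,\dots,p_n)$ of positions relative to the target \emph{roomy} if
\[
|p_i-p_j|\ge\beta_r+r+3\Delta\ \ (i\ne j),\qquad|p_i|\ge R_g+r+4\Delta .
\]

\begin{lemma}\label{lem:steer}
Away from the walls, $O(1)$ forced steps suffice to follow a roomy path of bounded length to within $3\Delta$, and to finish within $\Delta$ of its end. Any two roomy lists of bounded size are joined by such a path.
\end{lemma}
\begin{proof}
Group the steps into blocks of $\Delta$. In one block, a robot can turn in place and then realize any displacement of length at most $\Delta-1$. The target moves at most $\Delta-2$. Sample the path at points $p(k)$ with $|p_i(k+1)-p_i(k)|\le1$. Let $y_k$ be the target's position at the start of block $k$, and put $y_{-1}=y_0$.

By copying the target's previous displacement, robot $i$ can be at $y_{k-1}+p_i(k)$ at the start of block $k$. During a block, distances between robots deviate from the sampled ones by at most $2\Delta$, and distances to the target by at most $3\Delta$. So the filter accepts every step.

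To join two lists, dilate each about the target until the forbidden disks around the robots and the target are disjoint. Then move the robots one at a time, around these disks, to a common list of distant parking places.
\end{proof}

The same construction works without error relative to a fixed point, as long as the target is far away.

\begin{lemma}\label{lem:scatter}
For every large constant $\rho$ there is $\delta>0$ with the following property. From any safe configuration, $O(1)$ forced steps bring every robot to distance at least $\rho$ from the other robots, the target and the walls.
\end{lemma}
\begin{proof}
Put $T_1=\lceil2\rho/(1-\lambda)\rceil+1$. The procedure lasts $nT_1$ steps. Partition the robots and the target into clusters of diameter at most $\rho'$ and mutual distance at least $10\rho'$, where $nT_1\le\rho'\le\rho'':=12^nnT_1$. To do so, start from singletons and multiply $\rho'$ by $12$ whenever two clusters must be merged. Different clusters stay at least $8\rho'$ apart throughout the procedure.

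Each cluster has a reference point $o$. For the cluster of the target, $o$ is the target's current position. For any other cluster, $o$ is at distance $10\rho'$ from one of its robots, directly away from the center of $E$. Every $T_1$ steps we launch the waiting robot $x$ that is farthest from $o$. It turns in place to the heading $h=(x-o)/|x-o|$ and then runs at full speed until the procedure ends. Waiting robots stand still.

Let $x+w$ be another waiting robot. Since $|x+w-o|\le|x-o|\le11\rho''$, we have $\langle w,h\rangle\le-|w|^2/(22\rho'')$. Hence
\[
|w-rh|^2\ge R_\delta^2\Big(1+\frac r{11\rho''}\Big)+r^2>\beta_r^2
\]
if $\delta$ is small. This distance grows as $x$ advances. After $T_1$ steps, $x$ leads every waiting robot by at least $T_1-1$ in the direction $h$. It never loses this lead, because it moves at full speed. So no robot blocks another.

In the target's cluster, the sensor of $x$ leads the target after the turn by at least $\safe g+r-1>R_g+1$. The lead then grows by at least $1-\lambda$ per step. This cluster is far from the walls because $W$ is large.

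In any other cluster, $h$ is within $\arcsin(1/10)$ of the direction from the chosen robot to the center. Its component along the inward normal of any wall at bounded distance is therefore at least $1/2$. So the wall test passes, and the distance from such a wall grows by at least $1/2$ per step. At the end all the required distances are at least $\rho$.
\end{proof}

\begin{lemma}\label{lem:gather}
For a suitable $\delta$, from any safe configuration, a plan with $O(L)$ steps and $O(1)$ forced actions brings all robots within $O(1)$ of the center, at mutual distances at least $\beta_r+r+3\Delta$.
\end{lemma}
\begin{proof}
First consider one robot that must follow a unit-speed reference path of at most six segments. It turns in place at each vertex and uses free actions in between. Put $\rho_1=R_g+r+10\Delta$. Whenever the target comes within $\rho_1$, the robot \emph{dodges}: by Lemma~\ref{lem:steer}, it moves to within $\Delta$ of the relative position $2\rho_1h$, where $h$ is the direction of the current segment. It then resumes that direction.

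After a dodge, the robot leads the target by more than $\rho_1$ in the direction $h$, and this lead only grows. So there is at most one dodge per segment. Each dodge has bounded duration. The robot therefore stays within a constant $\rho_2$ of the moving reference point.

Put $\rho_3=2\rho_2+\beta_r+r+3\Delta$. Apply Lemma~\ref{lem:scatter} with $\rho\ge6n\rho_3+\beta_e+r+\rho_1$; this fixes $\delta$. Then use reference paths with three stages.
\begin{enumerate}
\item In time $2n\rho_3$, shift horizontally so that the abscissas differ by at least $\rho_3$. A greedy choice of shifts achieves this.
\item In time $3L/2$, move robot $j$ vertically to the ordinate $j\rho_3$.
\item In time $3L/2$, move horizontally to the abscissa $0$.
\end{enumerate}
In each stage, a path uses up its spare time by overshooting and returning, so it has at most two segments. The reference points stay at least $\rho_3$ apart and have clearance greater than $\rho_2+\beta_e+r+1$. The robots thus never sense each other or a wall.
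\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:swarm}]
Fix $\delta$ by Lemma~\ref{lem:gather}, then the constants of the formation, then a large constant $\rho_*$, and finally $W$. The plan starts with Lemma~\ref{lem:gather}. From then on, it switches to the endgame as soon as robot $1$ is within $\rho_*$ of the target. Until that moment the target blocks no robot.

\emph{Assembly.} Use Lemma~\ref{lem:steer} in a fixed frame, followed by a turn in place, to reach the formation with spacing $2(\beta_r+r+3\Delta)$. Then use a large constant number of forced straight moves~\eqref{eq:move} to shrink the spacing to that of program state $(0,0)$. The readings stay at most $Z_j(\sigma_0)$, so the filter accepts these moves.

\emph{Chase.} Suppose round $i$ starts with robot $1$ within $D_i$ of the target. This holds for $i=0$. Since the endgame has not begun, $D_i>\rho_*$. Choose a goal of clearance at least $W+4\varepsilon_0D_i$ within $6\varepsilon_0D_i$ of the target. With at most $Q=\lceil\pi/\psi\rceil$ turns, bring the heading within $\psi$ of the direction from the starting point to the goal. Then choose $m$ so that the length of the run is within $b_i+1$ of the distance between these two points.

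Each straight move between program states changes the heading by $O(L^{-4})$. So robot $1$ ends the round within
\[
Q+2\psi D_i+b_i+2\le4\varepsilon_0D_i
\]
of the goal. By convexity its clearance stays at least $W-Q-1$, so no robot senses a wall. The round lasts at most $(1+9\varepsilon_0)D_i/v$ steps. At its end, the distance to the target is at most $(\mu+19\varepsilon_0)D_i\le D_{i+1}$. The endgame therefore starts within $O(\Lambda)$ rounds and $O(L)$ steps.

\emph{Endgame.} All robots are now within $O(1)$ of the target, so they are far from the walls. Lemma~\ref{lem:scatter} makes their relative positions roomy. Consider a list with $n_g$ points equally spaced on the circle of radius $\renc-3\Delta$, and the other points well separated farther out. It is roomy by Assumption~\ref{as:ring}. Steering to it by Lemma~\ref{lem:steer} encapsulates the target.

This plan satisfies the hypotheses of Lemma~\ref{lem:plan}, so $p\ge L^{-C}$.
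\end{proof}

\section{Limits on Convergence}
\begin{theorem}\label{thm:lower}
Let $n\ge1$ be fixed and $1\le M\le\Lambda/(12\log\Lambda)^2$. Every solitary $M$-state controller, with any number of sensors and any $n_g\ge1$, has time at least
\[
\exp\Big(\Big(1-C\sqrt{M/\Lambda}\,\log\Lambda\Big)\frac{\Lambda^2}{2\kappa M}\Big).
\]
The constant $C$ does not depend on the controller.
\end{theorem}

The proof has three parts. A controller has only $M$ time scales, and between them a robot moves along lines that it rarely leaves. The target can sidestep these lines at all scales simultaneously. To reach it, the robots must then leave their lines many times in quick succession, which is unlikely.

The target starts at the center, and the robots start at least $L/2$ away from it. Their motion does not depend on the target until they sense it. We therefore work with the process in which the target is absent. In this process the robots are independent.

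\subsection{Time Scales of a Controller}
Away from the walls, the state $s_t$ of a robot is a Markov chain. Let $P$ be its transition matrix, and define
\[
A(s,s')=\E_s\big[e^{\ii\theta}\mathbf 1_{\{s_1=s'\}}\big],\qquad b(s)=\E_s\big[de^{\ii\theta}\big].
\]
Given the past, $h_{t+1}f(s_{t+1})$ has mean $h_t(Af)(s_t)$, and $x_{t+1}-x_t$ has mean $h_tb(s_t)$. Also $|A|\le P$ entrywise. We use the maximum norm on vectors and the induced norm on matrices. For $u>0$ put
\[
\Gamma_u=\big(I+u(I-A)\big)^{-1}.
\]
This is the average of $A^t$ over a geometric time $t\ge0$ of mean $u$. Thus
\begin{equation}\label{eq:res}
\|\Gamma_u\|\le1,\qquad\|(I-A)\Gamma_u\|=\|I-\Gamma_u\|/u\le2/u .
\end{equation}

The \emph{time scales} of the controller are the $M$ numbers $1/|1-\alpha|$, possibly infinite, where $\alpha$ runs over the eigenvalues of $A$. They cut $[1,L]$ into at most $M+1$ intervals. Put
\[
Y=\sqrt{\Lambda/M}\ge12\log\Lambda,\qquad\varepsilon=\Lambda^{-4},\qquad\eta=\Lambda^{-3}.
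\]
Call one of these intervals $[\tau,\tau']$ a \emph{level} if $X:=\log(\tau'/\tau)\ge C_0Y\log\Lambda$. The large constant $C_0$ is fixed below. Number the levels $1,\dots,J$ from the top down. Each level has the parameters
\begin{gather*}
u=\tau\Lambda^7,\quad u'=\tau'\Lambda^{-7},\quad\ell=\tau\Lambda^{23},\\
H=\lfloor\tau'\Lambda^{-22}\rfloor,\quad F=\lfloor H\Lambda^{-7}\rfloor .
\end{gather*}
We add a subscript $j$ when the level matters.

There is one exception. If $J=M+1$, then all time scales are finite and at most $\tau_1$, and $\Gamma_{u'}\to0$ as $u'\to\infty$. In that case we increase $u_1'$ until $\|\Gamma_{u'_1}\|<\varepsilon/M$.

\begin{lemma}\label{lem:plateau}
At every level, $\|\Gamma_u-\Gamma_{u'}\|\le\varepsilon$.
\end{lemma}
\begin{proof}
We use a standard Blaschke product argument for rational functions; see~\cite{BE}. Let $f(z)$ be an entry of $\Gamma_z\xi$, where $\|\xi\|\le1$. This rational function satisfies $|f|\le1$ on $[0,\infty)$. It has at most $M$ poles, and their moduli are time scales.

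Let $\zeta_i$ be the poles of $f(\zeta^2)$ in the upper half-plane, with multiplicity. The function
\[
f(\zeta^2)\prod_i\frac{\zeta-\zeta_i}{\zeta-\bar\zeta_i}
\]
is bounded and holomorphic there, and has modulus at most $1$ on the real line. So its modulus is at most $1$ everywhere in the half-plane.

If $16M^2\tau\le|\zeta|^2\le\tau'/(16M^2)$, each factor has modulus at least $(4M-1)/(4M+1)$. The product then has modulus at least $1/2$. Hence $|f(z)|\le2$ on the annulus $16M^2\tau\le|z|\le\tau'/(16M^2)$. In the exceptional case, the outer radius may be taken to be infinite.

The points $u$ and $u'$ are separated from both boundary circles by a factor of at least $\Lambda^5/16$. By Cauchy's estimates for the Laurent coefficients, $f(u)$ and $f(u')$ are both within $O(\Lambda^{-5})$ of the constant coefficient.
\end{proof}

Fix a level. Put $w=\Gamma_{u'}b$ and $V_t=h_tw(s_t)$, so that $|V_t|\le1$. We use $V_t$ as a forecast of the robot's velocity. Call a state $a$ an \emph{anchor} if $|\Gamma_{u'}(s,a)|\ge\varepsilon/M$ for some $s$.

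Divide time into \emph{epochs} of $H$ steps. A robot is \emph{near} during an epoch if it starts that epoch in $[-L/2,L/2]^2$. It then senses no wall during the epoch. A near robot alternates between two kinds of phase, and has an \emph{announced velocity} $U_t$.
\begin{itemize}
\item It starts the epoch \emph{loose}. While it is loose, $U_t=0$.
\item A loose robot \emph{locks} as soon as its state is an anchor. While it is locked, $U_t$ is the value of $V$ at the lock.
\item The locked phase \emph{breaks} when $|V_t-U_t|>\varepsilon$. The robot is then loose again, and may lock again at once.
\end{itemize}

\begin{lemma}\label{lem:lock}
For a near robot the following hold.
\begin{enumerate}
\item[(a)] Given the past at a lock, the phase breaks within $S$ steps with probability at most $\Lambda^{21}S/\tau'$.
\item[(b)] Except with probability $e^{-\Lambda^3}$, the robot locks at most $2\Lambda^3$ times in the epoch, and for all times $t\le t'$ of the epoch,
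\[
\Big|x_{t'}-x_t-\sum_{t\le k<t'}U_k\Big|\le8\varepsilon(t'-t)+\ell/2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $a$ be an anchor. Let $\nu$ be the entrywise modulus of a row of $\Gamma_{u'}$ with $\nu(a)\ge\varepsilon/M$. By~\eqref{eq:res} and $|A|\le P$, the positive part of $\nu-\nu P$ has mass at most $2/u'$. The measures $\nu$ and $\nu P$ have equal mass, so
\[
(\nu P-\nu)f\le2/u'\quad\text{whenever }0\le f\le1 .
\]
By~\eqref{eq:res}, the drift of $V$ is at most $2/u'$ per step. Therefore
\[
\E_s|V_1-V_0|^2\le(P|w|^2-|w|^2)(s)+4/u'.
\]
Sum this over $S$ steps and integrate against $\nu$, which has mass at most $1$. We obtain
\[
\nu(a)\,\E_a\sum_{t<S}|V_{t+1}-V_t|^2\le6S/u'.
\]
We may assume that the total drift $2S/u'$ is at most $\varepsilon/2$, since otherwise the claim is trivial. Kolmogorov's inequality for the martingale part of $V$ now bounds the probability of a break by $24MS/(\varepsilon^3u')\le\Lambda^{21}S/\tau'$.

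(b) By (a), each phase breaks within the epoch with probability at most $1/\Lambda$. So the bound on the number of locks fails with probability at most $\Lambda^{-\Lambda^3}$.

We next compare the motion with $V$. Put $m=\lceil u/\varepsilon\rceil$. We have
\[
b-w=(\Gamma_u-\Gamma_{u'})b+u(I-A)\Gamma_ub .
\]
Apply $\sum_{k<m}A^k$. The second term telescopes. With Lemma~\ref{lem:plateau}, this shows that $x_{t+m}-x_t-\sum_{k<m}V_{t+k}$ has conditional mean of modulus at most $\varepsilon m+2u\le3\varepsilon m$. This variable has modulus at most $2m$.

Cut the epoch into blocks of $m$ steps. By Azuma's inequality, the centered sum over $k$ consecutive blocks exceeds $m(\varepsilon k+\Lambda^4/\varepsilon)$ with probability at most $4e^{-\Lambda^4/16}$. Take a union bound over at most $L^2$ ranges of blocks. Outside this event, the displacement from $t$ to $t'$ differs from $\sum V_k$ by at most $4\varepsilon(t'-t)+O(u\Lambda^{12})$.

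It remains to compare $V$ with $U$. They differ by at most $\varepsilon$ in locked phases. Suppose $|w(s)|\ge4\varepsilon$. Row $s$ of $\Gamma_{u'}$ then has absolute mass at least $3\varepsilon$ on anchors. By Lemma~\ref{lem:plateau}, row $s$ of $\Gamma_u$ has absolute mass at least $2\varepsilon$ on anchors. So the chain started at $s$ is at an anchor at a geometric time of mean $u$ with probability at least $2\varepsilon$. That time exceeds $m$ with probability at most $\varepsilon$. Hence the robot locks within $m$ steps with probability at least $\varepsilon$.

Consequently, except with probability $O(e^{-\Lambda^4})$, a loose phase contains $O(m\Lambda^4/\varepsilon)$ steps with $|V_t|\ge4\varepsilon$. There are $O(\Lambda^3)$ loose phases. The total additive error is $O(u\Lambda^{15})\le\ell/2$.
\end{proof}

An epoch \emph{fails} if the conclusion of (b) is false for some near robot. With probability $1-o(1)$, no epoch of any level that starts before $T_0=\exp(\Lambda^{5/2})$ fails.

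\subsection{The Strategy of the Target}
Part (b) of the next lemma is the classical escape angle of a slower evader~\cite{Isaacs}.

\begin{lemma}\label{lem:side}
Let $p,p_i\in\mathbb C$ and $|U|,|U_i|\le1$, for $1\le i\le n$.
\begin{enumerate}
\item[(a)] If $|v_0|+\eta\le1$, there is $v$ with $|v-v_0|\le\eta$ such that, for all $i$ and $t\ge0$,
\[
|p_i+t(v-U_i)|\ge\frac\eta{4n}\max(|p_i|,t).
\]
\item[(b)] If $0<\lambda'<1$, there is $v$ with $|v|\le\lambda'$ such that, for all $t\ge0$,
\[
|p+t(v-U)|\ge\max\big(\chi|p|,\ t\lambda'\sqrt{1-\lambda'^2}\big).
\]
Here $\chi=\lambda'$ in general, and $\chi=1$ if $U=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider the strips of half-width $\eta/(2n)$ around the lines through $U_i$ parallel to $p_i$. They cover area at most $2\eta^2$ of the disk $|v-v_0|\le\eta$. Choose $v$ in the disk and outside all strips. The two bounds follow by taking components perpendicular to $v-U_i$ and to $p_i$.

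(b) If $U=0$, move directly away from the robot. Otherwise rotate and reflect so that $U\in[0,1]$ and $\operatorname{Im}p\ge0$. Take $v=\lambda'^2U+\ii\lambda'\sqrt{1-\lambda'^2}$. The imaginary part gives the second bound. The vector $v-U$ points upward, at an angle of at least $\arcsin\lambda'$ from the real axis. So its angle with $-p$ is at least $\arcsin\lambda'$, which gives the first bound.
\end{proof}

We define paths $y^0\equiv0,y^1,\dots,y^J$, all starting at $0$. The path $y^j$ follows $y^{j-1}$ while dodging at level $j$. Its speed limit is
\[
\lambda_j=\lambda-3\eta(J-j)=\lambda-O(\Lambda^{-2}).
\]
Put $\Omega=\Lambda^{C_1Y}$ and $K=\Omega^3$, where $C_1$ is a large constant depending only on $n$ and $\lambda$.

An \emph{event} of level $j$ is a time at which an epoch starts or a near robot locks or breaks. At an event, let $p_i=y^j-x_i$. The \emph{threat} is a near robot that minimizes $K^i|p_i|$, with ties broken by index. An event is a \emph{reset} if it starts an epoch, if the threat changes, locks or breaks, or if at least $F$ steps have passed since the previous event. The path obeys four rules.
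\begin{enumerate}
\item At the start $t$ of an epoch, set $v^{\rm home}=(y^{j-1}(t)-y^j(t))/H$.
\item At a reset, compute $v^*$ by Lemma~\ref{lem:side}(b) for the threat and its announced velocity, with $\lambda'=\lambda_j-\eta$.
\item At every event, apply Lemma~\ref{lem:side}(a) to the near robots with $v_0=v^*$. Use the resulting velocity until the next event, but for at most $F$ steps.
\item If $F$ steps pass without an event, apply Lemma~\ref{lem:side}(a) with $v_0=v^{\rm home}$. Use the result until the next event.
\end{enumerate}
If no robot is near, the path simply uses $v^{\rm home}$.

We check that the paths respect their speed limits until a failure occurs. An epoch without failure has $O(\Lambda^3)$ events, so rule 3 applies for $O(\Lambda^3F)$ steps. Hence
\[
|y^j(t+H)-y^{j-1}(t)|\le2\eta H .
\]
By induction, $|v^{\rm home}|\le\lambda_{j-1}+2\eta$. So $y^j$ has speed at most $\lambda_j$, and $|y^j-y^{j-1}|\le3H_j$ at all times. It follows that $|y^j|\le L/10$ and $|y^J-y^j|\le\ell_j/2$ for $j\ge1$. In particular, robots that are not near remain at least $L/4$ from $y^j$.

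Let $t^*$ be the first time at which a robot is within $\beta_g+r+\renc+2$ of $y^J$. The target follows $y^J$ until $t^*$ or until a failure, and then stays still. This strategy is admissible, and no robot senses the target before it stops. Also $t^*\ge L/5$, and $T\ge t^*$ if there is no earlier failure.

\subsection{The Cost of Reaching the Target}
Assume that $t^*\le T_0$ and that no epoch starting before $T_0$ fails. Fix a level $j$. Write $D_i(t)=|y^j(t)-x_i(t)|$ and $D=\min_iD_i$. Then $D(t^*)\le\ell$.

\begin{lemma}\label{lem:back}
Suppose $D(t)\le d$, where $\ell\le d\le F\Lambda^{-8}$. Then the last event $a<t$ satisfies $t-a\le\Lambda^4d<F$ and $D(a)\le\Lambda^4d$.
\end{lemma}
\begin{proof}
The robot $i$ closest to $y^j$ at time $t$ is near. If $t-a\le F$, Lemmas~\ref{lem:lock}(b) and~\ref{lem:side}(a) give
\[
D_i(t)\ge\frac\eta{8n}\max\big(D_i(a),t-a\big)-\ell/2,
\]
and the claim follows. If $t-a>F$, apply the same inequality on $[a,a+F]$ and then on $[a+F,t]$. This gives $D_i(t)>F\Lambda^{-8}$, a contradiction.
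\end{proof}

For $1\le k\le X/Y$, put $S=\tau'e^{-(k+1)Y}$. \emph{Band} $k$ is the set of times $t$ with $S<t^*-t\le Se^Y$. It is \emph{regular} if
\[
\ell\Omega\le S,\qquad Se^Y\le F\Lambda^{-8},
\]
and no $D_i(t^*)$ lies in $(S,K^{n+1}S)$. Since $\log K=O(Y\log\Lambda)$, all but $O(\log\Lambda)$ bands of a level are regular. We choose $C_0$, after $C_1$, so that every level has a regular band.

\begin{lemma}\label{lem:band}
Every regular band contains at least
\[
m_*:=\lceil(Y-6\log\Lambda)/\kappa\rceil
\]
phases that both lock and break within the band.
\end{lemma}
\begin{proof}
We may assume that there are fewer than $Y/\kappa$ such phases. The band meets at most two epochs, so it contains at most $N=\lceil2Y/\kappa\rceil+4n+1$ events. Choose $C_1$ so that $\Omega\ge\Lambda^{4(N+1)}$ and $\Omega\ge3e^Y$. Let $\mathcal I$ be the part of the band where $t^*-t\le Se^Y/2$.

\emph{The threat is constant on $\mathcal I$.} Suppose $D(t)\le S/\Omega$ for some $t\in\mathcal I$. Applying Lemma~\ref{lem:back} $N+1$ times gives $N+1$ events in the preceding $2S$ steps. All of them lie in the band, which is impossible. So $D>S/\Omega$ on $\mathcal I$.

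Call robot $i$ \emph{close} if $D_i(t^*)\le S$. There is at least one close robot. Throughout the band, close robots are near and satisfy $D_i\le3Se^Y\le S\Omega$. By regularity, all other robots satisfy $D_i\ge K^{n+1}S/2$. Since $K=\Omega^3$, the threat at every event in $\mathcal I$ is the close robot of least index. Call it $i$.

\emph{Tracing this robot backward.} Suppose $t$ lies in the band, $t^*-t\le Se^Y/4$, and $D_i(t)\le d$ with $S\le d\le Se^Y\Lambda^{-5}$. By Lemma~\ref{lem:back}, the last event before $t$ lies in $\mathcal I$ and is fewer than $F$ steps earlier. Let $a<t$ be the last reset. From $a$ to $t$, the threat is $i$, its announced velocity is constant, and the velocity of $y^j$ is within $\eta$ of a fixed $v^*$. Lemmas~\ref{lem:lock}(b) and~\ref{lem:side}(b) give
\[
D_i(t)\ge\max\big(\chi D_i(a),\,c(t-a)\big)-2\eta(t-a)-\ell .
\]
Here $\chi=\lambda_j-\eta$ if robot $i$ is locked, and $\chi=1$ if it is loose. Since $\ell\le\eta d$, we obtain $t-a=O(d)$ and
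\[
D_i(a)\le\big(1+O(\Lambda^{-2})\big)\,d\times\begin{cases}1/\lambda&\text{if locked},\\1&\text{if loose}.\end{cases}
\]

Start at the last time of the band with $d=4S$. Iterate, replacing $t$ by $a$ and $d$ by the right-hand side. Each iteration finds a new event in the band, so there are at most $N\le\Lambda$ iterations. Together they go back only $O(Se^Y\Lambda^{-4})$ steps. The iteration can therefore stop only because $d$ exceeds $Se^Y\Lambda^{-5}$. It must have crossed at least $(Y-5\log\Lambda-O(1))/\kappa$ locked intervals.

Apart from the latest one, each of these intervals ends at a reset. The preceding event has the same threat and is fewer than $F$ steps earlier. So the reset is a break of robot $i$ or the start of an epoch, and the latter occurs at most once. Every one of these breaks except the earliest also has its lock in the band. This gives at least $m_*$ phases.
\end{proof}

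\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $J=M+1$, level $1$ has no anchors and hence no locks. Since $m_*\ge1$, Lemma~\ref{lem:band} shows that $t^*>T_0$ unless an epoch fails. The theorem follows in this case.

Now let $J\le M$. The intervals that are not levels are short, so
\[
\sum_jX_j\ge\Lambda-(M+1)C_0Y\log\Lambda .
\]
If $J=0$, this makes the theorem trivial for large $C$. Otherwise, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sum_jX_j^2\ge\Lambda^2/M-O(\Lambda Y\log\Lambda).
\end{equation}

Fix a candidate value of $t^*$ and a candidate set of regular bands. There are at most $2^\Lambda$ such sets. These bands are deterministic time intervals. They are disjoint, because those of level $j$ satisfy $\tau_j<t^*-t<\tau_j'$.

Consider band $k$ of some level, and condition on the past at its start. Its phases fall into at most $2n$ sequences, one for each robot and epoch. Among the phases of one sequence that lock in the band, those that also break in it form an initial segment. Each of them lasts at most $\tau'e^{-kY}$ steps. Apply Lemma~\ref{lem:lock}(a) at successive locks, and use the independence of the robots. The probability that the band contains $m_*$ such phases is at most
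\[
\big(2n\Lambda^{21}e^{-kY}\big)^{m_*}\le\big(\Lambda^{22}e^{-kY}\big)^{m_*}.
\]

All but $O(\log\Lambda)$ indices $k\le X/Y$ are regular. Hence, at each level,
\begin{multline*}
m_*\sum_{k\text{ regular}}(kY-22\log\Lambda)\\
\ge\Big(1-\frac{6\log\Lambda}Y\Big)\frac{X^2}{2\kappa}-O(XY\log\Lambda).
\end{multline*}
Multiply the conditional probabilities over all bands and sum over the candidate sets. Use~\eqref{eq:cs} and $\Lambda Y=\Lambda^2/(MY)$. The probability that no epoch fails and $t^*$ takes the given value is at most
\[
p=\exp\Big(-\Big(1-\frac{C\log\Lambda}Y\Big)\frac{\Lambda^2}{2\kappa M}\Big).
\]
Since $1/(4p)\le T_0$, we conclude that $T>1/(4p)$ with probability at least $3/4-o(1)$. Thus $\E T\ge1/(8p)$, and the factor $8$ is absorbed by increasing $C$.
\end{proof}

\begin{corollary}\label{cor:law}
Let $n_g=1$, and let $T^*(M)$ be the infimum of the times of solitary $M$-state controllers. If $M=o(\Lambda/\log^2\Lambda)$, then
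\[
\log T^*(M)=(1+o(1))\frac{(\log L)^2}{2M\log(1/\lambda)} .
\]
For $M=\lfloor\Lambda\rfloor$, $T^*(M)$ is polynomial in $L$. For some $c>0$, it is superpolynomial whenever $M\le c\Lambda/\log^2\Lambda$.
\end{corollary}
\begin{proof}
The first two claims follow from Theorems~\ref{thm:solo} and~\ref{thm:lower}. For the last, $T^*$ is nonincreasing in $M$. At $M=\lfloor c\Lambda/\log^2\Lambda\rfloor$ with $c$ small, Theorem~\ref{thm:lower} gives $\log T^*\ge c'\Lambda\log^2\Lambda$ for some $c'>0$.
\end{proof}

\section{Conclusion}
We have determined the memory--time trade-off for robots that search independently for a slower target that watches them. In the range of Corollary~\ref{cor:law}, each additional bit of memory asymptotically halves the logarithm of the search time. Adding a fixed number of independent robots does not change even its leading constant. In contrast, two or more memoryless robots that sense each other achieve polynomial time, with one sensor each and without collisions.

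Several questions remain. The exponent in Theorem~\ref{thm:swarm} is large and depends on $n$ and on the geometry. The formation also needs a precision in motion and distance sensing that is polynomial in $1/L$, and we do not know whether polynomial time survives constant noise. Finally, for $n\ge2$ the lower bound does not cover controllers that use the robot signal only to avoid collisions, such as that of~\cite{SK}. It would be useful to know how little interaction is enough to store a counter.

\end{document}
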